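\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\id}{Id}
\numberwithin{equation}{section}

\begin{document}

\title{Entropic Optimal Transport:\\ Large Deviations without Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
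\maketitle

\begin{abstract}
Bernton, Ghosal and Nutz proved a large deviations principle for entropic optimal transport whose upper bound is restricted to compact sets, and asked how to remove that restriction. We remove it for the quadratic cost when one marginal is log-concave, or comparable to a log-concave measure, and the other satisfies a tail condition. The upper bound then holds uniformly over all Borel sets, although the couplings need not be exponentially tight. For a Gaussian first marginal, it suffices that the second integrate $e^{t|y|^2}$ for every $t>0$. This threshold is sharp in high dimension: we construct a sub-Gaussian second marginal for which no full large deviations principle holds. The positive result rests on the Pr\'ekopa--Leindler inequality and assumes no regularity of the transport map.
\end{abstract}

\section{Introduction}\label{se:intro}

Entropic regularization is a standard way to approximate optimal transport, and one would like to know how much mass the approximation sends to the wrong place. Given probability measures $\mu,\nu$ on $\R^d$ and $\eps>0$, the problem with quadratic cost is
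\begin{equation}\label{eq:EOT}
 \inf_{\pi\in\Pi(\mu,\nu)}\int \tfrac12|x-y|^2\,d\pi+\eps H(\pi|\mu\otimes\nu),
\end{equation}
where $\Pi(\mu,\nu)$ denotes the couplings and $H$ the relative entropy. By \cite[Theorem~1.3, Corollary~2.6]{GNB}, exactly one coupling $\pi_\eps$ has a density of the form
\begin{equation}\label{eq:density}
 \frac{d\pi_\eps}{d(\mu\otimes\nu)}(x,y)=\exp\Big(\frac{\br{x,y}-\varphi_\eps(x)-\psi_\eps(y)}{\eps}\Big)
\end{equation}
with real Borel functions $\varphi_\eps,\psi_\eps$. It is the minimizer of~\eqref{eq:EOT} whenever the value is finite.

For continuous costs on Polish spaces, Bernton, Ghosal and Nutz \cite[Theorem~1.1]{BGN} identified a function $I$ such that
\begin{equation}\label{eq:upper}
 \limsup_{\eps\to0}\eps\log\pi_\eps(F)\le-\inf_F I
\end{equation}
for \emph{compact} sets $F$. They also obtained a matching lower bound when the Kantorovich potential is unique. The most natural events, such as $\{I\ge 1\}$, are typically not compact if a marginal is unbounded, and relaxing the compactness is posed as an open problem after \cite[Corollary~4.3]{BGN}. The usual remedy of exponential tightness is unavailable, because the marginals of $\pi_\eps$ do not depend on~$\eps$. Indeed, Gw\'o\'zd\'z~\cite{Gw} recently showed that~\eqref{eq:upper} can fail for a closed set, using a disconnected space and a blockwise constant cost. That work leaves open whether connected supports or a more rigid geometry restore the bound. We show that for the quadratic cost, the answer depends on the \emph{tails} of the marginals.

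Throughout the paper,
\begin{equation}\label{eq:mu}
 \mu(dx)=e^{-V(x)-\omega(x)}\1_\Omega(x)\,dx,\qquad 0\le\omega\le M,
\end{equation}
where $\Omega\subset\R^d$ is open and convex, $V:\Omega\to\R$ is convex, $\omega$ is measurable and $M<\infty$. Thus $M=0$ is the log-concave case. The measure $\nu$ may be singular and may have disconnected support. By McCann's theorem~\cite{McC}, there is a unique cyclically monotone coupling $\pi_*=(\id,T)_\#\mu$, where $T=\nabla\varphi$ for a lower semicontinuous convex function $\varphi$ that is finite on~$\Omega$. We take $\varphi=\infty$ outside $\overline\Omega$ and write $\psi$ for its Legendre transform. We have $\pi_\eps\to\pi_*$ weakly by \cite[Proposition~3.2]{BGN}. The duality gap
\[
 G(x,y):=\varphi(x)+\psi(y)-\br{x,y}\ge0
\]
is lower semicontinuous and vanishes on $\Gamma:=\spt\pi_*$. It is finite on $\X_0\times\Y_0$, where $\X_0,\Y_0$ are the two projections of~$\Gamma$, and this product has full measure under every coupling. Let $I$ be the lower semicontinuous envelope of the function equal to $G$ on $\X_0\times\Y_0$ and to $\infty$ elsewhere. Then $I\ge G$, with equality on $\X_0\times\Y_0$. On that set, $I$ is the rate function of~\cite{BGN}; see Propositions~4.5 and~B.2 there.

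Our hypothesis limits how little $\mu$-mass can be available to a point $y$ at a small duality gap. For $p>1$ and $k\in\N$, set
\begin{equation}\label{eq:zeta}
 \zeta_k(y):=-\log\int e^{-kG(x,y)}\,\mu(dx)\ge0,\qquad A_k:=\int e^{p\zeta_k}\,d\nu .
\end{equation}

\begin{assumption}\label{as:main}
There is $p>1$ such that $A_k<\infty$ for all $k\in\N$. If $M>0$, then in addition $\log A_k$ grows at most polynomially in~$k$.
\end{assumption}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:main} hold. Then
\begin{equation}\label{eq:moment}
 \lim_{\eps\to0}\eps\log\int e^{\lambda I/\eps}\,d\pi_\eps=0\qquad\text{for all }\lambda\in(0,1),
\end{equation}
and $(\pi_\eps)$ satisfies the full large deviations principle with rate function~$I$. More precisely:
\begin{itemize}
\item[(a)] There are $\eta_\eps\to0$ such that for all small $\eps$ and all Borel sets $F\subset\R^d\times\R^d$,
\[
 \eps\log\pi_\eps(F)\le\eta_\eps-(1-\eta_\eps)\inf_F I.
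\]
\item[(b)] For all open sets $U\subset\R^d\times\R^d$,
\[
 \liminf_{\eps\to0}\eps\log\pi_\eps(U)\ge-\inf_U I.
\]
\end{itemize}
\end{theorem}

The new content is~\eqref{eq:moment} and its consequence~(a); part~(b) then follows by the argument of~\cite{BGN}. The assumption can be checked from the marginals alone.

\begin{proposition}\label{pr:tails}
Assumption~\ref{as:main} holds in each of the following cases, where $r,q\in(1,\infty)$.
\begin{itemize}
\item[(i)] $M=0$ and $\nu$ has bounded support.
\item[(ii)] $\frac1r+\frac1q<1$, and $\int e^{\alpha|x|^r}d\mu$ and $\int e^{\alpha|y|^q}d\nu$ are finite for some $\alpha>0$.
\item[(iii)] $M=0$, $\frac1r+\frac1q=1$, $\int e^{\alpha|x|^r}d\mu<\infty$ for some $\alpha>0$, and $\int e^{t|y|^q}d\nu<\infty$ for all $t>0$.
\item[(iv)] $\Omega$ is bounded, $V$ is constant, and $\int|y|^q\,d\nu<\infty$ for some $q>d$.
\end{itemize}
\end{proposition}

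For Gaussian $\mu$, case~(iii) gives the full principle as soon as $\int e^{t|y|^2}d\nu<\infty$ for all~$t$. Our second theorem shows that ``all $t$'' cannot be weakened to ``some $t$.''

\begin{theorem}\label{th:counter}
Let $\eta\in(0,1)$, let $d$ be sufficiently large depending on $\eta$, and let $\mu$ be the standard Gaussian measure on~$\R^d$. There exist $\nu$ with $\int e^{t|y|^2}d\nu<\infty$ for some $t>0$, and a closed set $F$, such that
\[
 \inf_F I\ge1\qquad\text{but}\qquad\liminf_{\eps\to0}\eps\log\pi_\eps(F)\ge-\eta .
\]
Moreover, $(\pi_\eps)$ does not satisfy the full large deviations principle with any rate function.
\end{theorem}

Thus the closed-set bound can fail by an arbitrarily large factor even though the cost is quadratic, one marginal is Gaussian and the Kantorovich potential is unique. We do not know whether this can happen for Gaussian $\mu$ in low dimension. We also do not claim that Assumption~\ref{as:main} is necessary for an individual pair $(\mu,\nu)$.

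The difficulty in Theorem~\ref{th:main} is that events of probability $e^{-C/\eps}$ are affected by regions of mass $e^{-C/\eps}$. These regions escape every compact set, so local convergence of the potentials says nothing about them. We instead tilt $\nu$ exponentially by the difference between the Kantorovich potential and an entropic counterpart. After a correction of the tilt, the Pr\'ekopa--Leindler inequality bounds the entropy of the tilted measure. This turns a bound on the potentials outside a small set into a slightly weaker bound outside a much smaller set, and about $\log(1/\eps)$ repetitions reach the large deviations scale.

Following the literature review, Section~\ref{se:comparison} proves the entropy bound for finitely supported~$\nu$. Section~\ref{se:moments} carries out the iteration and proves Theorem~\ref{th:main}. Proposition~\ref{pr:tails} is verified in Section~\ref{se:tails}, and Section~\ref{se:counter} contains the example for Theorem~\ref{th:counter}. Appendix~\ref{se:discretization} provides the approximation of $\nu$ by finitely supported measures.

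\subsection{Related Literature}

The closest works are \cite{BGN} and~\cite{Gw}. Besides its counterexample, the latter reformulates the bound for a given closed set as a condition on the $\pi_\eps$-mass of that set outside compacts. Nutz and Wiesel~\cite{NW} derive large deviations from the convergence of the potentials, which is uniform on compact spaces, and point out the failure of exponential tightness. Kato~\cite{Kato} and Nilsson and Nyquist~\cite{NN} extend the theory to path space and to other reference dynamics. Their full principles assume that both marginals are compactly supported. Quantitative results on the limit $\eps\to0$ include rates for the value~\cite{CPT}, for the mean duality gap and the couplings~\cite{MS}, and for the potentials on compact sets~\cite{LR}. Those estimates do not address exponentially unlikely events at infinity.

Several of our tools have been used before. M\'erigot, Delalande and Chazal~\cite{MDC} apply the Brunn--Minkowski inequality to the cells of semi-discrete transport in order to prove stability of potentials. Delalande and M\'erigot~\cite{DM} use the Brascamp--Lieb inequality for the same purpose, and Delalande~\cite{Del} uses the Pr\'ekopa--Leindler inequality in the entropic problem. One half of our Lemma~\ref{le:comparison} is a form of the convexity of entropy along generalized geodesics~\cite{AGS}. The passage from Pr\'ekopa--Leindler to entropy bounds, and from there to exponential moments, is in the spirit of Bobkov and Ledoux~\cite{BL} and of Herbst's argument.

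\section{Comparison of Potentials}\label{se:comparison}

In this section and in Section~\ref{se:finite}, $\nu$ has finite support~$S$. For $u:S\to\R$, define
\begin{gather*}
 u^*(x):=\max_{y\in S}\,[\br{x,y}-u(y)],\qquad G_u(x,y):=u^*(x)+u(y)-\br{x,y}\ge0,\\
 C_y(u):=\{x\in\Omega:\,G_u(x,y)=0\}.
\end{gather*}
The cells $C_y(u)$, $y\in S$, cover $\Omega$ and overlap only in Lebesgue nullsets. For fixed~$y$, the gap $G_u(x,y)$ is jointly convex in $(x,u)$, and it does not change if a constant is added to~$u$. Given a coupling $\gamma$, we write $\gamma^y$ for the conditional law of $x$ given~$y$.

The first lemma shows that $\pi_\eps$ has a gap of order $\eps$ with respect to a suitable potential~$v$, uniformly in~$y$. It is an instance of a familiar dilation estimate for log-concave densities; cf.~\cite{Fra}.

\begin{lemma}\label{le:gamma}
For each $\eps>0$ there is $v:S\to\R$ such that for all $y\in S$ and $t\in(0,1)$,
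\[
 \int e^{tG_v(x,y)/\eps}\,\pi_\eps^y(dx)\le e^M(1-t)^{-d},\qquad \int G_v(x,y)\,\pi_\eps^y(dx)\le e^Md\eps .
\]
\end{lemma}

\begin{proof}
By the first marginal constraint, we may take $\varphi_\eps(x)=\eps\log\int e^{(\br{x,y}-\psi_\eps(y))/\eps}\nu(dy)$ in~\eqref{eq:density}. Hence $W:=\varphi_\eps+\eps V$ is convex on~$\Omega$. The function $e^{(\br{\cdot,y}-W)/\eps}$ is log-concave and Lebesgue integrable on $\Omega$, hence bounded, so that $v(y):=\sup_{\Omega}[\br{\cdot,y}-W]$ is finite. Note that $v^*\le W$ on~$\Omega$.

Fix $y$ and let $J:=(W+v(y)-\br{\cdot,y})/\eps$. Then $J$ is convex, $\inf_\Omega J=0$ and $G_v(\cdot,y)\le\eps J$. Moreover, $\pi_\eps^y\le e^M\varrho$, where $\varrho$ is the probability measure proportional to $e^{-J}\1_\Omega\,dx$. For any $z\in\Omega$,
\[
 \int_\Omega e^{-J}dx\ge(1-t)^d\int_\Omega e^{-J((1-t)x+tz)}dx\ge(1-t)^de^{-tJ(z)}\int_\Omega e^{-(1-t)J}dx .
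\]
Optimizing over $z$ gives $\int e^{tJ}d\varrho\le(1-t)^{-d}$. Applying Jensen's inequality and letting $t\to0$ gives $\int J\,d\varrho\le d$.
\end{proof}

Next, we compare two potentials, each of which has a small gap under some coupling of $\mu$ and~$\nu$.

\begin{lemma}\label{le:comparison}
Let $u_0,u_1:S\to\R$, $\gamma_0,\gamma_1\in\Pi(\mu,\nu)$, $\vartheta>0$ and $\alpha_0,\alpha_1\ge0$ satisfy
\[
 \vartheta\int G_{u_0}(x,y)\,\gamma_0^y(dx)\le\alpha_0,\qquad\log\int e^{\vartheta G_{u_1}(x,y)}\,\gamma_1^y(dx)\le\alpha_1\qquad\text{for all }y\in S.
\]
Let $\chi:S\to\R$ be such that $\nu_\chi(y):=\mu(C_y(\chi))>0$ for all $y$. Given $s\in(0,1)$, set $u:=(1-s)u_0+s\chi$ and let $\tilde\nu$ be the probability measure proportional to $e^{\vartheta(u-u_1)}\nu$. Then
\[
 H(\tilde\nu|\nu)\le H(\tilde\nu|\nu_\chi)+\frac{\alpha_0+\alpha_1+M}{s}.
\]
\end{lemma}

\begin{proof}
Write $H:=H(\tilde\nu|\nu)$. After adding a constant to $u_1$, the function $h:=\vartheta(u-u_1)$ equals $\log (d\tilde\nu/d\nu)$. For $g:=\vartheta(u_1^*-u^*)$ we have
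\begin{equation}\label{eq:gh}
 g(x)=h(y)+\vartheta G_{u_1}(x,y)-\vartheta G_u(x,y),\qquad (x,y)\in\Omega\times S.
\end{equation}
Dropping the last term and integrating against $\gamma_1$ shows that $\log\int e^g\,d\mu\le\alpha_1$.

We now bound the same integral from below. The probability measure $e^{h(y)}\gamma_0$ has second marginal~$\tilde\nu$. Its first marginal $\mu_0$ has a $\mu$-density bounded above and away from zero, and $H(\mu_0|\mu)\le H(e^h\gamma_0|\gamma_0)=H$. By Kantorovich duality, there is $\chi_0:S\to\R$ such that the optimal transport from $\mu_0$ to $\tilde\nu$ sends the cell $D_y:=C_y(\chi_0)$ to~$y$. In particular, $\mu_0(D_y)=\tilde\nu(y)$. As $G_{u_0}$ differs from the quadratic cost by integrable functions of one variable, a comparison with the coupling $e^h\gamma_0$ gives
\[
 \vartheta\sum_y\int_{D_y}G_{u_0}(x,y)\,\mu_0(dx)\le\alpha_0 .
\]
Set $m(y):=\int_{D_y}e^{-\vartheta G_{u_0}(x,y)}\mu(dx)$. Jensen's inequality under $\mu_0(\,\cdot\,|D_y)$, for each $y$, yields
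\begin{equation}\label{eq:m}
 \sum_y\tilde\nu(y)\log\frac{m(y)}{\tilde\nu(y)}\ge-\alpha_0-H(\mu_0|\mu)\ge-\alpha_0-H.
\end{equation}

Let $x_0\in D_y$, $x_1\in C_y(\chi)$ and $x_s:=(1-s)x_0+sx_1$. Joint convexity of the gap implies
\[
 x_s\in E_y:=C_y((1-s)\chi_0+s\chi)\qquad\text{and}\qquad G_u(x_s,y)\le(1-s)G_{u_0}(x_0,y).
\]
By~\eqref{eq:gh} and~\eqref{eq:mu}, the Lebesgue density $\rho$ of $\mu$ therefore satisfies
\[
 e^{g(x_s)}\rho(x_s)\ge e^{h(y)-M}\big(e^{-\vartheta G_{u_0}(x_0,y)}\rho(x_0)\big)^{1-s}\rho(x_1)^s .
\]
The Pr\'ekopa--Leindler inequality states that $\int f_s\ge(\int f_0)^{1-s}(\int f_1)^s$ for nonnegative measurable functions with $f_s(x_s)\ge f_0(x_0)^{1-s}f_1(x_1)^s$ for all $x_0,x_1$. Here it gives
\[
 \int_{E_y}e^g\,d\mu\ge e^{h(y)-M}\,m(y)^{1-s}\,\nu_\chi(y)^s .
\]
The cells $E_y$ are disjoint up to nullsets. Using Jensen's inequality and~\eqref{eq:m},
\[
 \alpha_1\ge\log\int e^g\,d\mu\ge\sum_y\tilde\nu(y)\log\frac{\int_{E_y}e^g\,d\mu}{\tilde\nu(y)}
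 \ge H-M-(1-s)(\alpha_0+H)-sH(\tilde\nu|\nu_\chi),
\]
and the claim follows by rearranging.
\end{proof}

\section{Exponential Moments}\label{se:moments}

\subsection{Finitely Supported Targets}\label{se:finite}

We continue to assume that $S=\spt\nu$ is finite. Regarding $\psi$ as a function on $S$, we have $\varphi=\psi^*$ on $\Omega$ and $G=G_\psi$ on $\Omega\times S$. Fix $\eps\in(0,1]$, let $v$ be as in Lemma~\ref{le:gamma}, and introduce the bounded functions $a:=v^*-\psi^*$ and $b:=\psi-v$. Then
\begin{equation}\label{eq:ab}
 G_v(x,y)-G(x,y)=a(x)-b(y),\qquad\text{and hence}\quad a\ge b\circ T\quad\mu\text{-a.e.}
\end{equation}
Our aim is to show that $b$ is nearly constant outside a set of exponentially small measure. The next lemma is one step of the iteration. It is essential that its constant does not depend on~$\nu$.

\begin{lemma}\label{le:step}
Let $\beta\in(0,1)$. There is a constant $C_0=C_0(d,M,p,\beta)$ with the following property. Let $\sigma\in\{-1,1\}$, $k\in\N$ and $\theta>k$, where $\eps\theta\le1-\beta$ if $\sigma=1$. Let
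\[
 L\ge C_0\Big(1+\log A_k+\frac\theta k\,(M+\eps\theta)\Big).
\]
Then for any $\delta\in\R$,
\[
 \nu(\sigma b>\delta)\le e^{-L}\qquad\text{implies}\qquad\int\exp\Big(\frac{\theta(\sigma b-\delta)}{1+\beta}\Big)\,d\nu\le e^{2L}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Correcting the tilt.} For $f:S\to\R$, set $\hat f(x):=\max_{y\in S}[f(y)-kG(x,y)]$. The maximum is attained at $y$ if and only if $x\in C_y(\psi-f/k)$. Consider
\[
 \Phi(f):=\log\int e^{\theta\sigma b-\beta f}\,d\nu+\beta\log\int e^{\hat f}\,d\mu .
\]
This function on $\R^S$ is invariant under adding constants to $f$, and it is differentiable because the cells overlap only in nullsets. As $\hat f\ge f\circ T$, we have $\int e^{\hat f}d\mu\ge\int e^fd\nu$, so that $\Phi(f)-\beta(\max f-\min f)$ is bounded below. Hence $\Phi$ has a minimizer~$f$. We normalize it by $\int e^{\hat f}d\mu=1$, which entails
\begin{equation}\label{eq:f}
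 \int e^f\,d\nu\le1\qquad\text{and}\qquad f\le\zeta_k .
\end{equation}
Let $\chi:=\psi-f/k$, let $\tilde\nu$ be the probability measure proportional to $e^{\theta\sigma b-\beta f}\nu$, and write $H:=H(\tilde\nu|\nu)$. The first-order condition at $f$ reads
\[
 \tilde\nu(y)=\int_{C_y(\chi)}e^{\hat f}\,d\mu\le e^{f(y)}\nu_\chi(y),\qquad y\in S.
\]
In particular $\nu_\chi(y)>0$. Together with~\eqref{eq:f} and the entropy inequality $\int w\,d\tilde\nu\le H+\log\int e^w\,d\nu$, this gives
\begin{equation}\label{eq:chain}
 0\le H(\tilde\nu|\nu_\chi)\le\int f\,d\tilde\nu\le\int\zeta_k\,d\tilde\nu\le\frac{H+\log A_k}{p}.
\end{equation}

\emph{Step 2: Bounding the entropy.} We apply Lemma~\ref{le:comparison} with $s:=\beta k/\vartheta$ and the following choices, which are admissible by Lemma~\ref{le:gamma}. For $\sigma=1$, take
\[
 (u_0,\gamma_0)=(\psi,\pi_*),\quad(u_1,\gamma_1)=(v,\pi_\eps),\quad\vartheta=\theta,\quad\alpha_0=0,\quad\alpha_1=M+d\eps\theta/\beta;
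\]
here we use that $-\log(1-t)\le t/\beta$ for $0\le t\le1-\beta$. For $\sigma=-1$, take
\[
 (u_0,\gamma_0)=(v,\pi_\eps),\quad(u_1,\gamma_1)=(\psi,\pi_*),\quad\vartheta=\theta+\beta k,\quad\alpha_0=e^Md\eps\vartheta,\quad\alpha_1=0 .
\]
In both cases $\vartheta\le2\theta$ and $\vartheta(u-u_1)=\theta\sigma b-\beta f$, so the tilted measure of Lemma~\ref{le:comparison} is our~$\tilde\nu$. In view of~\eqref{eq:chain},
\[
 \Big(1-\frac1p\Big)H\le\log A_k+C(d,M,\beta)\,\frac\theta k\,(M+\eps\theta).
\]
We can thus choose $C_0$ such that $L\ge4(H+\log A_k+\log2)$.

\emph{Step 3: Bounding the normalizing constant.} Each of the three sets
\[
 \{\sigma b>\delta\},\qquad\{\zeta_k-f>L\},\qquad\{d\tilde\nu/d\nu<1/4\}
\]
has $\tilde\nu$-measure at most $1/4$. For the first, the entropy inequality with $w=L\1_{\{\sigma b>\delta\}}$ gives the bound $(H+\log2)/L$. For the second, $\zeta_k-f$ is nonnegative with $\tilde\nu$-mean at most $H+\log A_k$, by~\eqref{eq:f} and~\eqref{eq:chain}. For the third, the bound is immediate. Choose a point $y$ outside all three sets. Then $f(y)\ge-L$, and
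\[
 \int e^{\theta\sigma b-\beta f}\,d\nu=e^{\theta\sigma b(y)-\beta f(y)}\,\frac{\nu(y)}{\tilde\nu(y)}\le4e^{\theta\delta+L}.
\]
By H\"older's inequality and~\eqref{eq:f},
\[
 \int e^{\frac{\theta(\sigma b-\delta)}{1+\beta}}\,d\nu\le\Big(\int e^{\theta(\sigma b-\delta)-\beta f}d\nu\Big)^{\frac1{1+\beta}}\Big(\int e^fd\nu\Big)^{\frac\beta{1+\beta}}\le4e^L\le e^{2L}.\qedhere
\]
\end{proof}

A local estimate suffices to start the iteration. We obtain it by subdividing segments, as in \cite[Lemma~4.10]{BGN}.

\begin{lemma}\label{le:start}
Let $K\subset\Omega$ be compact and convex with nonempty interior, and let $|T|\le\ell$ a.e.\ on~$K$. After adding a constant to $v$, we have
\[
 \int_K|b\circ T|\,d\mu\le C_1\sqrt\eps,
\]
where $C_1$ depends only on $\mu$, $K$ and $\ell$.
\end{lemma}

\begin{proof}
Let $j:=a-b\circ T\ge0$. By~\eqref{eq:ab} and Lemma~\ref{le:gamma},
\[
 \int j\,d\mu=\int a\,d\mu-\int b\,d\nu=\int(G_v-G)\,d\pi_\eps\le e^Md\eps .
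\]
At any points $x,z\in\Omega$ where $T$ is defined, \eqref{eq:ab} also gives
\[
 a(x)-a(z)\le j(x)+G(z,T(x))\le j(x)+\br{T(z)-T(x),z-x}.
\]
Let $X,X'$ be independent and uniform on $K$, let $m\in\N$, and set $X_i:=X+\frac im(X'-X)$. Summing over consecutive points, the scalar products telescope and we get
\[
 a(X)-a(X')\le\sum_{i=0}^{m-1}j(X_i)+\frac{2\ell\diam K}{m}\quad\text{a.s.}
\]
Each $X_i$ has a density bounded by $2^d\1_K/|K|$, and the density of $\mu$ is bounded above and away from zero on~$K$. By symmetry, it follows that $\E|a(X)-a(X')|\le C(m\eps+1/m)$. Choose $m=\lceil\eps^{-1/2}\rceil$, normalize $v$ so that $\E\, a(X)=0$, and use $|b\circ T|\le|a|+j$.
\end{proof}

\subsection{Large Deviations Upper Bound}

We now return to a general measure $\nu$ satisfying Assumption~\ref{as:main}.

\begin{proof}[Proof of~\eqref{eq:moment} and Theorem~\ref{th:main}\,(a)]
Let $S_n,\varphi_n,\nu_n$ be the approximations of Lemma~\ref{le:approx}. Denote by $\pi_\eps^n$ the entropic coupling of $(\mu,\nu_n)$, by $T_n=\nabla\varphi_n$ the optimal map, and by
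\[
 G_n(x,y):=\varphi_n(x)+\psi(y)-\br{x,y}
\]
the gap. As $G_n\le G$, the constants~\eqref{eq:zeta} of the pair $(\mu,\nu_n)$ satisfy $A_k^n\le2A_k$ for each fixed $k$ and all large~$n$.

Fix $\lambda\in(0,1)$ and $\eta>0$. Choose $\beta\in(0,1)$ such that $t_{1}:=(1+\beta)^2\lambda\le1-\beta$, and set $t_{-1}:=t_1/\beta$.

\emph{Step 1: Parameters.} Let $\kappa\in\N$ and $R\ge3\kappa$. For $m\ge0$, put $k_m:=\kappa$ if $M=0$ and $k_m:=\kappa(m+1)^2$ if $M>0$. Given $\sigma\in\{-1,1\}$ and $\eps\le t_1/R$, write $t_\sigma/\eps=2^N\theta_0$ with an integer $N\ge0$ and $\theta_0\in[R,2R)$. Define
\[
 \theta_m:=2^m\theta_0>k_m,\qquad L_m:=C_0\Big(1+\log(2A_{k_m})+\frac{\theta_m}{k_m}(M+\eps\theta_m)\Big),\qquad 0\le m\le N .
\]
Then
\[
 \sum_{m=0}^N\frac{L_m}{\theta_m}\le\frac{C_0}R\sum_{m=0}^\infty\frac{1+\log(2A_{k_m})}{2^m}+\frac{2C_0(M+t_{-1})}\kappa ,
\]
and the series converges by Assumption~\ref{as:main}. We fix first $\kappa$ and then $R$, independently of $\eps$ and $\sigma$, such that the right-hand side is at most~$\eta$.

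\emph{Step 2: Iteration.} We have $L_0\le\bar L$ for a constant $\bar L$ independent of $\eps$ and~$\sigma$. Choose a compact convex set $K\subset\Omega$ with $\mu(K^c)\le e^{-\bar L}/2$. The convex functions $\varphi_n$ converge locally uniformly on~$\Omega$, so their gradients are uniformly bounded on~$K$. Let $v$ and $b$ be the functions of Section~\ref{se:finite} for the pair $(\mu,\nu_n)$, normalized as in Lemma~\ref{le:start}. By that lemma and Markov's inequality, there is $\eps_0\in(0,t_1/R]$ such that
\[
 \nu_n(|b|>\eta)\le e^{-\bar L}\qquad\text{for all }\eps\le\eps_0\text{ and all }n .
\]
Fix $\eps\le\eps_0$ and let $n$ be so large that $A^n_{k_m}\le2A_{k_m}$ for the finitely many $m$ that occur for either sign~$\sigma$. Set
\[
 \delta_0:=\eta,\qquad\delta_{m+1}:=\delta_m+\frac{2(2L_m+L_{m+1})}{\theta_m}=\delta_m+\frac{4L_m}{\theta_m}+\frac{4L_{m+1}}{\theta_{m+1}} .
\]
If $m<N$ and $\nu_n(\sigma b>\delta_m)\le e^{-L_m}$, then Lemma~\ref{le:step} and Markov's inequality give the same bound with $m+1$ in place of~$m$. The bound therefore holds for $m=N$. As $\delta_N+4L_N/\theta_N\le9\eta$, a last application of Lemma~\ref{le:step} yields
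\[
 \int\exp\Big(\frac{t_\sigma(\sigma b-9\eta)}{(1+\beta)\eps}\Big)\,d\nu_n\le1 .
\]
By the definition of $t_{\pm1}$, this implies
\begin{equation}\label{eq:norms}
 \|e^{\lambda b/\eps}\|_{L^{1+\beta}(\nu_n)}\le e^{9\eta/\eps},\qquad\|e^{-\lambda b/\eps}\|_{L^{(1+\beta)/\beta}(\nu_n)}\le e^{9\eta/\eps}.
\end{equation}

\emph{Step 3: Conclusion.} By~\eqref{eq:ab}, $G_n(x,y)\le[G_v(x,y)+b(y)]-b(T_n(x))$ holds $\pi_\eps^n$-a.s. We separate the two terms by H\"older's inequality with exponents $1+\beta$ and $(1+\beta)/\beta$. For the first factor, we condition on $y$ and use Lemma~\ref{le:gamma} with $t=(1+\beta)\lambda\le1-\beta$. Then~\eqref{eq:norms} gives
\[
 \int e^{\lambda G_n/\eps}\,d\pi_\eps^n\le e^M\beta^{-d}e^{18\eta/\eps}.
\]
For fixed $\eps$, weak convergence of the marginals implies weak convergence of the entropic couplings \cite[Theorem~1.4]{GNB}; that is, $\pi_\eps^n\to\pi_\eps$. Let $O$ be an open set with compact closure in~$\Omega$. The function $\1_O(x)e^{\lambda G(x,y)/\eps}$ is nonnegative and lower semicontinuous, and $\varphi-\varphi_n\to0$ uniformly on~$O$. Hence
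\[
 \int_{O\times\R^d}e^{\lambda G/\eps}\,d\pi_\eps\le\liminf_{n\to\infty}\int e^{\lambda G_n/\eps}\,d\pi_\eps^n\le e^M\beta^{-d}e^{18\eta/\eps}.
\]
Let $O\uparrow\Omega$. As $I=G\ge0$ holds $\pi_\eps$-a.s.\ and $\eta$ was arbitrary, \eqref{eq:moment} follows.

By a diagonal argument, there are $\eta_\eps\to0$ such that $\eps\log\int e^{(1-\eta_\eps)I/\eps}d\pi_\eps\le\eta_\eps$ for all small~$\eps$. Markov's inequality now gives~(a).
\end{proof}

\subsection{Large Deviations Lower Bound}

The following argument is that of \cite[Corollary~4.7]{BGN}. We include it because our statement concerns open subsets of the whole space.

\begin{proof}[Proof of Theorem~\ref{th:main}\,(b)]
By the definition of $I$, its infimum over the open set $U$ equals the infimum of $G$ over $U\cap(\X_0\times\Y_0)$. Fix $(x,y)$ in the latter set and choose $x',y'$ with $(x,y'),(x',y)\in\Gamma$. Then
\[
 G(x,y)+G(x',y')=\br{x-x',y'-y}=:\Delta .
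\]
Given $\eta>0$, let $B,B',C,C'$ be sufficiently small open balls around $x,x',y,y'$. Then $B\times C\subset U$ and $I\ge G(x',y')-\eta$ on $B'\times C'$, while~\eqref{eq:density} implies
\[
 \pi_\eps(B\times C)\,\pi_\eps(B'\times C')\ge e^{-(\Delta+\eta)/\eps}\,\pi_\eps(B\times C')\,\pi_\eps(B'\times C).
\]
The last two factors stay bounded away from zero since $\pi_\eps\to\pi_*$. Applying~(a) to $B'\times C'$, we obtain $\liminf\eps\log\pi_\eps(U)\ge-G(x,y)-2\eta$.
\end{proof}

\section{Tail Conditions}\label{se:tails}

\begin{proof}[Proof of Proposition~\ref{pr:tails}]
Translating $\mu$ does not change $\zeta_k$, so we may assume that $\Omega$ contains a closed ball $B$ centered at the origin. Below, $C$ denotes constants independent of~$k$. The density of $\mu$ is bounded away from zero on $B$, and Jensen's inequality for the uniform distribution on $B$ gives $\zeta_k\le k(\psi+C)$. In cases (i)--(iii) we take $p=2$, so that
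\begin{equation}\label{eq:Apsi}
 A_k\le e^{Ck}\int e^{2k\psi(T(x))}\,\mu(dx),\qquad\text{where}\quad\psi(T(x))=\br{x,T(x)}-\varphi(x).
\end{equation}

(i) The convex function $\bar\varphi(x):=\sup_{y\in\Y_0}[\br{x,y}-\psi(y)]$ is Lipschitz on $\R^d$. For $\mu$-a.e.\ $x$ we have $\bar\varphi(x)=\varphi(x)$ and $\bar\varphi(2x)\ge\varphi(x)+\br{x,T(x)}$, hence $\psi(T(x))\le\bar\varphi(2x)-2\bar\varphi(x)$. By convexity, $\bar\varphi(te)/t$ converges as $t\to\infty$ for each unit vector~$e$, and the Lipschitz property makes the convergence uniform in~$e$. Thus $\bar\varphi(2x)-2\bar\varphi(x)=o(|x|)$. A log-concave measure integrates $e^{\alpha|x|}$ for some $\alpha>0$, so~\eqref{eq:Apsi} is finite for all~$k$.

(ii), (iii) Let $r'=r/(r-1)$. As $\varphi$ has an affine minorant, Young's inequality gives
\[
 2k\psi(T(x))\le\tfrac\alpha2|x|^r+Ck^{r'}\big(1+|T(x)|^{r'}\big).
\]
By~\eqref{eq:Apsi} and the Cauchy--Schwarz inequality,
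\[
 A_k\le e^{Ck^{r'}}\Big(\int e^{Ck^{r'}|y|^{r'}}\nu(dy)\Big)^{1/2}.
\]
This is finite in case~(iii), where $q=r'$. In case~(ii) we have $q>r'$, and the bound $Ck^{r'}|y|^{r'}\le\alpha|y|^q+C'k^{r'q/(q-r')}$ shows that $\log A_k$ grows at most polynomially.

(iv) As $\Omega$ is bounded, $G(z,y)\le C(1+|y|)$ for all $z\in B$ and $y\in\R^d$. Let $y=T(x)$ and $s:=1/(k(1+|y|))$. The convex function $G(\cdot,y)$ vanishes at $x$, so $kG(\cdot,y)\le C$ on the ball $(1-s)x+sB\subset\Omega$. That ball has $\mu$-measure at least $s^d/C$, whence $e^{\zeta_k(y)}\le Ck^d(1+|y|)^d$. With $p=q/d>1$, we conclude that $A_k\le Ck^q$.
\end{proof}

\section{Failure at the Gaussian Threshold}\label{se:counter}

This section proves Theorem~\ref{th:counter}. The measure $\nu$ will live on a line and on a parallel row of small high-dimensional cubes. The optimal transport uses the last $d-2$ coordinates of $x$ to choose among the cubes. For cubes of diameter comparable to~$\eps$, the entropic coupling barely uses these coordinates in that choice, and it has to shift its potential from cube to cube to match their masses. These shifts add up to more than the potential can vary along the line.

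\subsection{The Target Measure}

Let $n=d-2$ and write $x=(x_1,x_2,z)\in\R\times\R\times\R^n$. The function
\[
 \xi(z):=\frac1{\sqrt n}\sum_{i=1}^n\big(|z_i|-\sqrt{2/\pi}\big)
\]
is convex. Under $\mu$, it is centered with variance $1-2/\pi$, and it is asymptotically normal as $n\to\infty$. Let $\tau\ge2$ be an absolute constant, fixed after Lemma~\ref{le:mass}, and $P:=12\tau$. For $j\ge1$, set
\[
 s_j:=\sqrt{2Pj},\qquad\ell_j(t):=s_jt-\frac{s_j^2}2=\frac{t^2}2-\frac{(t-s_j)^2}2,\qquad r_j:=\begin{cases}\tau/(2j),&j\text{ odd},\\0,&j\text{ even}.\end{cases}
\]
Define
\begin{equation}\label{eq:phi}
 \varphi(x):=\max\Big\{\frac{x_1^2}2-x_2,\ x_2+\max_{j\ge1}\big[\ell_j(x_1)+r_j\xi(z)\big]\Big\},\qquad\nu:=(\nabla\varphi)_\#\mu .
\end{equation}
The function $\varphi$ is convex with at most quadratic growth. Its gradient thus grows at most linearly, and $\int e^{t|y|^2}d\nu<\infty$ for some $t>0$. The measure $\nu$ is carried by the sets
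\[
 \Lambda:=\{(t,-1,0):\,t\in\R\},\qquad Q_j:=\{(s_j,1)\}\times\{-r_j/\sqrt n,\,r_j/\sqrt n\}^n,\quad j\ge1,
\]
and it is uniform on each~$Q_j$. We have $\X_0=\R^d$, and $\Y_0$ is the closed set formed by $\Lambda$ and those $Q_j$ that have positive mass. Reading off the supporting hyperplanes in~\eqref{eq:phi}, we see that $\psi(t,-1,0)=t^2/2$ and that for $y\in\Y_0$,
\begin{equation}\label{eq:planes}
 \br{x,y}-\psi(y)\le\begin{cases}x_1^2/2-x_2,&y\in\Lambda,\\ x_2+\ell_j(x_1)+r_j\xi(z),&y\in Q_j.\end{cases}
\end{equation}
The points of the $Q_j$ are isolated, so $I=G$ is continuous on $\R^d\times\Y_0$. Therefore the set
\[
 F:=\{(x,y)\in\R^d\times\Y_0:\,G(x,y)\ge1\}
\]
is closed, and $\inf_FI\ge1$.

For $j\ge2$, let $h_j:=s_j-s_{j-1}$, $t_j:=(s_j+s_{j-1})/2$ and $q_j:=h_j/t_j$. Then $h_jt_j=P$, so that $h_j^2=Pq_j$ and $q_j\sim1/(2j)$. Let $\gamma$ be the standard normal density and $m_j:=\gamma(t_j)/t_j$. In the variable $u=t_j(x_1-t_j)$,
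\begin{equation}\label{eq:u}
 \ell_j(x_1)-\ell_{j-1}(x_1)=q_ju,\qquad\gamma(x_1)\,dx_1=m_j\,e^{-u-u^2/(2t_j^2)}\,du .
\end{equation}

\begin{lemma}\label{le:mass}
There are absolute constants $c_*>0$ and $n_0$ such that $\nu(Q_j)\ge c_*e^{\tau/2}m_j$ for all $n\ge n_0$ and $j\ge j_0(\tau)$.
\end{lemma}

\begin{proof}
Consider the set of points $x$ with
\[
 -\tau/2\le u\le-\tau/2+1,\qquad x_2\ge1,\qquad1\le(-1)^{j+1}\xi(z)\le2 .
\]
By~\eqref{eq:u} and the central limit theorem, its $\mu$-measure is at least $c_*e^{\tau/2}m_j$. It suffices to show that for large $j$, the maximum in~\eqref{eq:phi} is attained on this set only by the term with index~$j$.

That term exceeds the one with index $j-1$, since $q_ju\ge-\tau q_j/2$ while $(r_j-r_{j-1})\xi\ge(1-o(1))\tau q_j$. Next, let $i\notin\{j-1,j\}$. As $|x_1-t_j|=|u|h_j/P\le h_j/24$, we have $|x_1-s_j|\le\frac{13}{24}h_j$ and $|x_1-s_i|\ge(\frac{35}{24}-o(1))h_j$. Hence
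\[
 \ell_j(x_1)-\ell_i(x_1)\ge\big(\tfrac{11}{12}-o(1)\big)h_j^2=(11-o(1))\tau q_j .
\]
For $i>j/2$, this exceeds $|r_i-r_j||\xi|\le2\tau/j=(4+o(1))\tau q_j$. For $i\le j/2$, the difference $\ell_j(x_1)-\ell_i(x_1)$ tends to infinity uniformly, whereas $|r_i-r_j||\xi|\le\tau$. Finally, $x_2+\ell_j(x_1)+r_j\xi=x_1^2/2+x_2+o(1)>x_1^2/2-x_2$.
\end{proof}

We now fix $\tau\ge2$ such that $c_*e^{\tau/2}\ge4e^{24}$.

\subsection{The Entropic Coupling}

Let $\theta:=\eta/4$, define $R$ by $\eps=\theta/R^2$, and set $\mathcal J:=\{j:\,R/2\le s_j\le3R\}$. By uniqueness, $\pi_\eps$ is invariant under changing the sign of any of the last $n$ coordinates in both $x$ and~$y$. After averaging the exponent in~\eqref{eq:density} over these symmetries, we may assume that $\psi_\eps$ is constant on each~$Q_j$. For large $R$ and $j\in\mathcal J$, the conditional law $\pi_{\eps,x}$ of $y$ given $x$ then satisfies
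\begin{equation}\label{eq:cond}
\begin{aligned}
 \eps\log\pi_{\eps,x}(\Lambda)&=x_1^2/2+f(x_1)-x_2-\varphi_\eps(x),\\
 \eps\log\pi_{\eps,x}(Q_j)&=\ell_j(x_1)+c_j+x_2+\eps w_j(z)-\varphi_\eps(x).
\end{aligned}
\end{equation}
Here $c_j$ is a constant, $w_j(z)$ is the function $\sum_i\log\cosh(r_jz_i/(\eps\sqrt n))$ minus its $\mu$-mean, and
\[
 \frac{t^2}2+f(t):=\eps\log\int_\Lambda e^{(ty_1-\psi_\eps(y))/\eps}\,\nu(dy).
\]
The last expression is convex in $t$ and finite for a.e.\ $t$, hence finite and smooth on~$\R$. For $j\in\mathcal J$ we have $r_j/\eps\le B:=4\tau P/\theta$. As $0\le\log\cosh t\le t^2/2$, it follows that
\begin{equation}\label{eq:w}
 |w_j(z)|\le\frac{B^2}2\Big(1+\frac{|z|^2}n\Big),\qquad\int w_j^2\,d\mu\le\frac{3B^4}{4n},\qquad j\in\mathcal J .
\end{equation}
The first bound shows that $\int e^{2|w_j|}d\mu$ stays bounded as $n\to\infty$, uniformly in $R$ and $j\in\mathcal J$. By $e^{|w|}\le1+|w|e^{|w|}$ and the Cauchy--Schwarz inequality, all sufficiently large $n$, depending only on $\eta$, satisfy
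\begin{equation}\label{eq:wexp}
 \int e^{|w_j|}\,d\mu\le2,\qquad j\in\mathcal J .
\end{equation}
We fix any such $n\ge n_0$. From here on, $o(1)$ refers to $R\to\infty$.

\begin{lemma}\label{le:drift}
For large $R$, we have $c_j-c_{j-1}\ge24\,q_j$ whenever $j-1,j\in\mathcal J$.
\end{lemma}

\begin{proof}
Let $D:=(c_j-c_{j-1})/q_j$ and $\vartheta:=2\eps/q_j$. Then $\vartheta=2\eps t_j^2/P\le18\theta/P\le1$. By~\eqref{eq:cond} and~\eqref{eq:u},
\[
 \pi_{\eps,x}(Q_j)\le\min\Big\{1,\Big(\frac{\pi_{\eps,x}(Q_j)}{\pi_{\eps,x}(Q_{j-1})}\Big)^{\vartheta}\Big\}\le\min\big\{1,e^{2(u+D+|w_j(z)-w_{j-1}(z)|)}\big\}.
\]
We integrate against $\mu$, using~\eqref{eq:u} and the identity $\int_\R\min\{1,e^{2(u+a)}\}e^{-u}du=2e^a$. One of $w_j,w_{j-1}$ vanishes, so~\eqref{eq:wexp} gives $\nu(Q_j)\le4e^Dm_j$. Lemma~\ref{le:mass} and the choice of $\tau$ then force $D\ge24$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:counter}]
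We claim that $\pi_\eps(F)\ge e^{-4R^2}=e^{-\eta/\eps}$ for all large~$R$. Suppose that this fails along a sequence $R\to\infty$.

\emph{Step 1: Geometry outside $F$.} Let $E:=\{x:\,x_1\ge R,\ |\xi(z)|\le2+\sqrt n\}$. Uniformly in $x\in E$ and $j\ge1$,
\[
 |r_j\xi(z)|\le\tfrac14(x_1-s_j)^2+o(1),\qquad\varphi(x)\ge\tfrac12x_1^2+|x_2|-o(1).
\]
For the first bound, distinguish whether $s_j\le R/2$. For the second, use the index $j$ with $s_j$ closest to~$x_1$. By~\eqref{eq:planes}, we obtain for $x\in E$ and $y\in\Y_0$ that
\[
 G(x,y)\ge\begin{cases}|x_2|+x_2-o(1),&y\in\Lambda,\\|x_2|-x_2+\frac14(x_1-s_j)^2-o(1),&y\in Q_j.\end{cases}
\]
For large $R$, every $(x,y)\in(E\times\Y_0)\setminus F$ thus satisfies
\begin{equation}\label{eq:sides}
\begin{aligned}
 x_2\le-1\quad&\Longrightarrow\quad y\in\Lambda,\\
 x_2\ge1\quad&\Longrightarrow\quad y\in Q_j\text{ for some }j\text{ with }|s_j-x_1|\le3 .
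\end{aligned}
\end{equation}

\emph{Step 2: The potential along the line.} Let $t\in[R,2R+1]$ and $\bar\gamma(t):=\mu(x_1>t)$. We have $\mu(x_2\le-1)>0.15$, and $\mu(|\xi|\le2)\ge3/4$ by Chebyshev's inequality. Hence~\eqref{eq:sides} gives
\[
 \pi_\eps(x_1>t,\ y\in\Lambda)\ge0.11\,\bar\gamma(t)-e^{-4R^2}\ge\bar\gamma(t)/10 .
\]
The conditional mean of $y_1$, given $x$ and the event $y\in\Lambda$, equals $x_1+f'(x_1)$ and is nondecreasing in~$x_1$. Moreover, the first coordinate of $T(x)$ is $x_1$ whenever $T(x)\in\Lambda$. Therefore
\[
 f'(t)\,\pi_\eps(x_1>t,\ y\in\Lambda)\le\int_\Lambda(y_1-t)^+\,d\nu\le\int(x_1-t)^+\,d\mu\le\frac{\bar\gamma(t)}t .
\]
We conclude that $f'(t)\le10/t$ on $[R,2R+1]$.

\emph{Step 3: Comparing the line and the cubes.} The sets
\[
 [R,R+1]\times[1,2]\times\{|z|\le1\}\qquad\text{and}\qquad[2R,2R+1]\times[-2,-1]\times\{|z|\le1\}
\]
lie in $E$ and have $\mu$-measure at least $e^{-3R^2}$ for large~$R$. They therefore contain points $x^+$ and $x^-$, respectively, at which the conditional probability of $F$ is at most $1/2$. At these points, $|w_j|\le B^2$ for $j\in\mathcal J$ by~\eqref{eq:w}.

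There are only $O(R)$ indices $i$ with $|s_i-x_1^+|\le3$. By~\eqref{eq:sides}, one of them satisfies $\pi_{\eps,x^+}(Q_i)\ge R^{-2}\ge R^{-2}\pi_{\eps,x^+}(\Lambda)$. As $\ell_i(t)\le t^2/2$ and $\eps\log R\to0$, \eqref{eq:cond} gives
\[
 c_i\ge f(x_1^+)-4-o(1).
\]
Let $j$ be an index with $s_j$ closest to $x_1^-$. By~\eqref{eq:sides}, $\pi_{\eps,x^-}(\Lambda)\ge1/2\ge\pi_{\eps,x^-}(Q_j)$, and~\eqref{eq:cond} gives
\[
 c_j\le f(x_1^-)+4+o(1).
\]
Together with Step~2, these bounds yield $c_j-c_i\le10\log2+8+o(1)$. On the other hand, Lemma~\ref{le:drift} shows that
\[
 c_j-c_i\ge24\sum_{l=i+1}^j\frac{h_l}{t_l}=24\log\frac{s_j}{s_i}+o(1)=24\log2+o(1).
\]
As $14\log2>8$, this is a contradiction, and the claim is proved.

Finally, suppose that the full principle holds with some rate function $I'$. By \cite[Theorem~1.1\,(a)]{BGN}, applied to intersections with the closed set $\X_0\times\Y_0$, the bound~\eqref{eq:upper} holds for all compact sets. Comparing it on small closed balls with the lower bound for $I'$ on open balls gives $I'\ge I$. The upper bound for $I'$ then implies $\limsup\eps\log\pi_\eps(F)\le-1$, contradicting the claim.
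\end{proof}

\appendix

\section{Discretization of the Target}\label{se:discretization}

We approximate $\nu$ by keeping finitely many tangent planes of~$\varphi$. This leaves $\psi$ unchanged on the new support and preserves the constants in Assumption~\ref{as:main}.

\begin{lemma}\label{le:approx}
Suppose that $A_k<\infty$ for all $k\in\N$. There are finite sets $S_n\subset\{\psi<\infty\}$ such that
\[
 \varphi_n(x):=\max_{y\in S_n}\,[\br{x,y}-\psi(y)]\le\varphi(x)\qquad\text{and}\qquad\nu_n:=(\nabla\varphi_n)_\#\mu
\]
satisfy $\spt\nu_n=S_n$, $\varphi_n\to\varphi$ locally uniformly on $\Omega$, $\nu_n\to\nu$ weakly, and
\[
 \int e^{p\zeta_k}\,d\nu_n\le A_k+1/n\qquad\text{for all }k\le n .
\]
\end{lemma}

\begin{proof}
Fix $n$. For large $m$, let $D$ be the set of $x\in\Omega$ at which $\varphi$ is differentiable and $e^{p\zeta_n(T(x))}\le m$. Since $A_n<\infty$, we have $m\,\mu(D^c)\to0$ as $m\to\infty$. Choose a dense sequence $(x_i)$ in $D$ and let $\varphi^{(N)}$ be the maximum of the tangent planes $\br{\cdot,T(x_i)}-\psi(T(x_i))$, $i\le N$. As $\varphi$ is locally Lipschitz on $\Omega$, we have $\varphi^{(N)}\uparrow\varphi$ on~$D$.

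For a.e.\ $x\in D$, the gradients $y_N:=\nabla\varphi^{(N)}(x)$ exist and satisfy $G(x,y_N)=\varphi(x)-\varphi^{(N)}(x)\to0$. They are bounded because $\varphi$ is bounded near~$x$, and every cluster point is a subgradient of $\varphi$ at~$x$. Thus $y_N\to T(x)$, and then also $\psi(y_N)\to\psi(T(x))$. Dominated convergence in~\eqref{eq:zeta} yields $\zeta_k(y_N)\to\zeta_k(T(x))$. For $k\le n$, we have $\zeta_k\le\zeta_n$ and hence $e^{p\zeta_k(\nabla\varphi^{(N)})}\le m$ a.e.\ on~$\Omega$. It follows that
\[
 \limsup_{N\to\infty}\int e^{p\zeta_k(\nabla\varphi^{(N)})}\,d\mu\le A_k+m\,\mu(D^c),\qquad k\le n .
\]
Choosing first $m$ and then $N$ large, $\varphi_n:=\varphi^{(N)}$ satisfies the asserted integral bound as well as
\[
 \mu\big(|\varphi_n-\varphi|+|\nabla\varphi_n-T|>2^{-n}\big)\le2^{-n}.
\]
Let $S_n$ consist of the slopes that have positive $\nu_n$-mass; discarding the others does not change $\varphi_n$ on~$\Omega$. By the Borel--Cantelli lemma, $\nabla\varphi_n\to T$ and $\varphi_n\to\varphi$ a.e.\ on~$\Omega$. The former gives $\nu_n\to\nu$, and the latter implies locally uniform convergence by convexity.
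\end{proof}

\end{document}
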